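# ONE-SHOT DECENTRALIZED KERNEL LEARNING WITH CONVEX LOSSES: A MULTI-AGENT LOSS APPROXIMATION APPROACH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study kernel learning from $N$ samples held by $M$ agents, each of which broadcasts a single message. For the $\ell_2$ loss and generalized inner-product (GIP) kernels, Khanduri et al. (2022) reach excess risk $\mathcal O(1/\sqrt N)$ with $\mathcal O(N^2/M)$ bits per agent. We show that the square root of this budget, $\mathcal O(N/\sqrt M)$ bits, suffices for every bounded kernel and every $M$. More generally, $\mathcal O((N^2/M)^{1/p})$ bits suffice for every convex Lipschitz loss whose derivative is Hölder of order $p-1$, where $1\le p\le2$. We also prove matching lower bounds against arbitrary one-shot protocols. For the absolute loss, the cost is $\Theta(N^2/M)$ bits once $M$ exceeds a constant. For each $p>1$, our bound is optimal over the loss class up to logarithmic factors when $M\ge\sqrt N\,\mathrm{polylog}\,N$. At $p=2$ the hard loss is the Huber loss.

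## 1 INTRODUCTION

Exchanging the parameters of a very large model is expensive, so it is natural to seek decentralized methods whose messages depend only on the sample size. Khanduri et al. (2022) gave such a method for kernel learning. Each agent broadcasts a random sketch of every sample, and then solves an approximate centralized problem. Their main result (Theorem 4.3 and Corollary 1) gives excess $\ell_2$ risk $\mathcal O(1/\sqrt N)$. The cost per agent is $\mathcal O(N^2/M)$ bits for GIP kernels, assuming that the approximate kernel is positive semi-definite, and $\tilde{\mathcal O}(N^{3/2}/M)$ real values for random features (RF) kernels. They prove no lower bound, and no guarantee for other losses. This leads to our question:

**(Q)** For a given class of losses, how long must one message per agent be to preserve the centralized rate?

We find that the smoothness of the loss controls two quantities: the number of bits needed for a sample, and the number of samples that must be described.

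Table 1: One-shot communication per agent for excess risk $\mathcal O(1/\sqrt N)$.

| **Result** | **Loss** | **Kernel** | **Range of $M$** | **Communication** |
|---|---|---|---|---|
| Averaging (Li et al., 2019) | $\ell_2$ | RF | $\tilde{\mathcal O}(\sqrt N)$ | $\tilde{\mathcal O}(\sqrt N)$ reals |
| Sufficient statistics (Appendix A) | $\ell_2$ | RF | any | $\tilde{\mathcal O}(N)$ reals |
| Khanduri et al. (2022) | $\ell_2$ | RF | any | $\tilde{\mathcal O}(N^{3/2}/M)$ reals |
| Khanduri et al. (2022) | $\ell_2$ | GIP | any | $\mathcal O(N^2/M)$ bits |
| **Theorem 4.3, Corollary 1** | $\ell_2$, logistic, Huber | bounded | any | $\mathcal O(N/\sqrt M)$ bits |
| **Theorem 4.4** | Huber | linear, Gaussian, NTK | $\ge\sqrt N\,\mathrm{polylog}\,N$ | $\tilde\Omega(N/\sqrt M)$ bits |
| **Theorem 4.3** | convex Lipschitz | bounded | any | $\mathcal O(N^2/M)$ bits |
| **Theorem 4.4** | absolute | linear, Gaussian, NTK | $\ge$ a constant | $\Omega(N^2/M)$ bits |

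Our contributions are as follows.

**[Loss Approximation]** An agent with $n$ samples sends binary features for only about $n^{1/p}$ of them, together with one correction vector computed at its own pilot estimate. These messages define an unbiased convex surrogate for differences of the population risk.

**[Generalization Performance]** Minimizing the surrogate gives an oracle inequality at rate $1/\sqrt N$ with $\mathcal O((N^2/M)^{1/p})$ bits per agent. There are no factors of $\log N$, the model may be misspecified, and the kernel needs no GIP or RF structure.

**[Lower Bounds]** For every $p\in[1,2]$, the exponent $1/p$ cannot be lowered. The proof allows arbitrary encoders, shared randomness, and predictors outside the hypothesis space.

For the $\ell_2$ loss and $M=N^a$ with $1/2<a<1$, our bound is polynomially smaller than every applicable earlier entry of Table 1. For that loss with RF kernels and $M\lesssim\sqrt N$, averaging remains cheaper. Our optimality statements concern loss classes, and we do not claim optimality for the $\ell_2$ loss alone.

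**Notations:** $C$ denotes an absolute constant that may change between occurrences. Logarithms are natural unless a base is shown, and a tilde hides logarithmic factors. We write $[K]=\{1,\dots,K\}$, $\|\cdot\|_F$ for the Frobenius norm, and $\mathbb S^{d-1}$ for the unit sphere. NTK stands for neural tangent kernel.

## 2 PROBLEM STATEMENT

Each of $M$ agents holds $n$ samples, and all $N=nM$ samples are i.i.d. from an unknown distribution $\rho$. The risk of a predictor is
$$\mathcal L(f)=\mathbb E_{(x,y)\sim\rho}\,\ell(f(x),y).$$
Predictors are compared with the functions in the reproducing kernel Hilbert space $\mathcal H$ of a kernel $k$.

In a *one-shot protocol with $B$ bits*, each agent broadcasts a string in $\{0,1\}^B$ computed from its data and from shared randomness. Each agent then outputs a measurable predictor, using the messages, the shared randomness and its own data. As in Khanduri et al. (2022), shared randomness and local computation are not charged. We do count the bits spent on labels.

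## 3 THE PROPOSED ALGORITHMS

The algorithms depend on the smoothness exponent $p\in[1,2]$ of Assumption 2 below, and on a large absolute constant $A\ge1$ fixed in Appendix C. We write $\ell'$ for a subgradient in the first argument.

### 3.1 Multi-agent loss approximation

We first obtain binary features for any kernel with $k(x,x)\le1$, using the construction of Krivine (1979). Let $c_0=\log(1+\sqrt2)$, so that $\sinh c_0=1$. For a unit vector $\xi\in\mathcal H\oplus\mathbb R$, define the unit vectors
$$U_\pm(\xi)=\bigoplus_{j\ge0}(\pm1)^j\sqrt{\frac{c_0^{2j+1}}{(2j+1)!}}\;\xi^{\otimes(2j+1)}.$$
Fix an orthonormal basis $(e_j)$ of the ambient direct sum. For a sequence $\omega$ of independent standard Gaussians, put $\omega(U)=\sum_j\omega^{(j)}\langle U,e_j\rangle$.

**Definition 3.1. [Binary features]** Let $\xi_x=(k(x,\cdot),\sqrt{1-k(x,x)})$ and $\zeta(x,\omega)=\operatorname{sgn}\omega(U_+(\xi_x))$. The sign is $+1$ on the null event where the series vanishes or diverges. Given shared independent $\omega_1,\dots,\omega_P$, set
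$$\phi(x)=P^{-1/2}\big(\zeta(x,\omega_1),\dots,\zeta(x,\omega_P)\big).$$

Thus $\|\phi(x)\|=1$. We abbreviate $\mathcal L(\langle\theta,\phi(\cdot)\rangle)$ to $\mathcal L(\theta)$. Algorithm 1 encodes a *cell*, which is a block of samples held by one agent.

**Algorithm 1** Approximation: Encoding a Cell of $n_0$ Samples

1. Set $n_1=\max\{1,\lfloor n_0/3\rfloor\}$, $q=\lceil n_1^{1/p}\rceil$ and $\mu=A/\sqrt{n_1}$. Round each label to the nearest multiple of $1/P$.
2. If $n_0\le2$, let $I_3$ contain the first sample, set $c\equiv0$ and $b=0$, and go to Step 6. Otherwise fix disjoint index sets $I_1,I_2,I_3$ of sizes $n_1,n_1,q$.
3. Compute the pilot $v=\arg\min_\theta\frac1{n_1}\sum_{i\in I_1}\ell(\langle\theta,\phi(x_i)\rangle,y_i)+\frac\mu2\|\theta\|^2$.
4. Let $c(x,y)$ be the multiple of $1/q$ nearest to $\ell'(\langle v,\phi(x)\rangle,y)$.
5. Set $b=\frac1{n_1}\sum_{i\in I_2}c(x_i,y_i)\phi(x_i)-\frac1q\sum_{i\in I_3}c(x_i,y_i)\phi(x_i)$.
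6. Broadcast $b$ and $(\phi(x_i),y_i)_{i\in I_3}$.

**[Communication]** Under the assumptions below, each coordinate of $\sqrt P\,b$ is a multiple of $1/(n_1q^2)$ in $[-2,2]$, and labels take at most $4P+1$ values. Since $n_1\le q^2$, the message can be sent exactly, and its length in bits is at most
$$qP+q\lceil\log_2(4P+1)\rceil+P\lceil\log_2(4q^4+1)\rceil\le CqP.\tag{1}$$

### 3.2 The local optimization step

Consider a *group* of $M'$ cells of equal size, indexed by $m$. With $\lambda=A/\sqrt{M'n_1}$, its surrogate is
$$\hat{\mathcal R}(\theta)=\frac1{M'}\sum_{m=1}^{M'}\Big[\langle b_m,\theta\rangle+\frac1q\sum_{i\in I_{3,m}}\ell(\langle\theta,\phi(x_i)\rangle,y_i)\Big]+\frac\lambda2\|\theta\|^2.\tag{2}$$
Every agent can form this strongly convex function from the messages.

**Algorithm 2** Optimization: Learning from One Broadcast

**Option I** (for a bound in expectation). Take $P=\lceil N^{1/p}\rceil$. Each agent forms one cell, and all cells form one group. Return the minimizer $\hat\theta$ of (2).

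**Option II** (for confidence $1-\delta$).

1. Let $J$ be the least positive odd integer with $3e^{-J}+2^{-J}+J^2e^{-J/8}\le\delta$. If $N<2J$, return the zero predictor. Otherwise take $P=\lceil J(N/J)^{1/p}\rceil$.
2. Each agent forms $m_0=\lceil2J/M\rceil$ disjoint cells of size $n_0=\lfloor n/m_0\rfloor$. Arrange the cells into $2J$ disjoint groups of $M'=\lfloor Mm_0/(2J)\rfloor$ cells, with surrogates $\hat{\mathcal R}_1,\dots,\hat{\mathcal R}_{2J}$.
3. For $i,i'\in[J]$, let $\hat\theta_i=\arg\min\hat{\mathcal R}_i$ and $d(i,i')=\operatorname{median}_{j>J}[\hat{\mathcal R}_j(\hat\theta_i)-\hat{\mathcal R}_j(\hat\theta_{i'})]$.
4. Return as $\hat\theta$ a candidate $\hat\theta_i$ that minimizes $\max_{i'}d(i,i')$.

In both options the predictor is $\hat f=\langle\hat\theta,\phi(\cdot)\rangle$.

## 4 MAIN RESULTS

The upper bounds use three assumptions.

**Assumption 1.** The kernel is measurable and positive definite, $\mathcal H$ is separable, and $k(x,x)\le1$.

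**Assumption 2.** Each $\ell(\cdot,y)$ is convex. It has a jointly measurable subgradient with $|\ell'|\le1$ and $|\ell'(t,y)-\ell'(t',y)|\le2|t-t'|^{p-1}$ for $t\ne t'$.

**Assumption 3.** Either $y\in\{\pm1\}$, or $y\in[-2,2]$ and each $\ell(t,\cdot)$ is $1$-Lipschitz.

Every convex $1$-Lipschitz loss, including the hinge and absolute losses, satisfies Assumption 2 with $p=1$. The logistic and Huber losses satisfy it with $p=2$. We begin with the error caused by the features.

**Lemma 4.1** (Kernel approximation). *Let $f\in\mathcal H$ and $S=\|f\|_{\mathcal H}$.*

*(i) There is a random $\theta_f$, depending only on $f$ and the features, with $\|\theta_f\|\le2S$ and $\mathbb E\mathcal L(\theta_f)\le\mathcal L(f)+C(1+S^2)P^{-p/2}$.*

*(ii) If $1\le J\le P$, then with probability at least $1-3e^{-J}$ some $\theta$ satisfies $\|\theta\|\le5S$ and $\mathcal L(\theta)\le\mathcal L(f)+C(1+S^2)(J/P)^{p/2}$.*

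The next result says that (2) has the accuracy of $M'n_1$ samples, although it contains only $M'q$ of them.

**Theorem 4.2** (Optimization of the surrogate). *Fix the features, and let $\mathcal L$ denote the risk for the rounded labels. Then*
$$\mathcal L(\hat\theta)\le\inf_\theta\{\mathcal L(\theta)+\lambda\|\theta\|^2\}+\lambda/4$$
*holds in expectation for Option I. For Option II with $N\ge2J$, it holds with probability at least $1-2^{-J}-J^2e^{-J/8}$.*

Together, these give our main upper bound.

**Theorem 4.3** (Generalization performance). *Under Assumptions 1–3, the following hold for all $M,n\ge1$, all $\rho$ and each $f\in\mathcal H$.*

*(i) Option I uses at most $C(N^2/M)^{1/p}$ bits per agent, and*
$$\mathbb E\mathcal L(\hat f)-\mathcal L(f)\le\frac{C(1+\|f\|_{\mathcal H}^2)}{\sqrt N}.$$

*(ii) For $\delta\in(0,1)$, Option II uses at most $C(N^2/M)^{1/p}\log^{2-2/p}(2/\delta)$ bits per agent, and with probability at least $1-\delta$,*
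$$\mathcal L(\hat f)-\mathcal L(f)\le C(1+\|f\|_{\mathcal H}^2)\sqrt{\frac{\log(2/\delta)}N}.$$

The algorithm does not need to know $\|f\|_{\mathcal H}$. We now specialize to the setting of Khanduri et al. (2022).

**Corollary 1** (Communication for the $\ell_2$ loss). *Let $\ell(t,y)=\frac12(t-y)^2$ and $|y|\le R$. Let Assumption 1 hold with the bound $k(x,x)\le\kappa^2$, and suppose that $f_{\mathcal H}$ minimizes $\mathcal L$ over $\mathcal H$. A one-shot protocol with $CN\log(2/\delta)/\sqrt M$ bits per agent achieves, with probability at least $1-\delta$,*
$$\mathcal L(\hat f)-\inf_{h\in\mathcal H}\mathcal L(h)\le C\big(R^2+\kappa^2\|f_{\mathcal H}\|_{\mathcal H}^2\big)\sqrt{\frac{\log(2/\delta)}N}.$$

For the lower bound, let $\varphi(t)=\min\{t,1\}^{p-1}$ for $t>0$ and $\varphi(t)=0$ otherwise. Define
$$\ell^{(p)}(t,y)=\int_0^{t-y}\big(\varphi(t')-\tfrac12\big)\,dt'.\tag{3}$$
This loss satisfies Assumptions 2 and 3. The loss $\ell^{(1)}$ equals $|t-y|/2$. Up to an additive constant, $\ell^{(2)}$ is the Huber loss with threshold $1/2$, applied to $t-y-1/2$.

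**Theorem 4.4** (Communication lower bound). *For every $p\in[1,2]$ and $C_1\ge1$ there is a constant $C_2$ with the following property. Let $d\ge N\ge C_2$, and suppose that either*

*(a) $p=1$, $M\ge C_2$ and $B\le N^2/(C_2M)$; or*

*(b) $p>1$, $M\ge\sqrt N\log^{C_2}N$ and $B\le(N^2/M)^{1/p}/\log^{C_2}N$.*

*For every one-shot protocol with $B$ bits and any designated agent, there are a distribution on $\mathbb S^{d-1}\times[-2,2]$ and a vector $v$ with $\|v\|\le1$ such that, under $\ell^{(p)}$, the agent's output satisfies*
$$\mathbb E\mathcal L(\hat f)-\mathcal L(\langle v,\cdot\rangle)\ge C_1/\sqrt N.$$

*Remark 1.* If $k(x,x')-c\langle x,x'\rangle$ is positive definite on the sphere, then $\|\langle v,\cdot\rangle\|_{\mathcal H}\le\|v\|/\sqrt c$ (Aronszajn, 1950). Expanding in powers of $t=\langle x,x'\rangle$ gives $c=1/e$ for the Gaussian kernel $e^{t-1}$, and $c=1/4$ for the NTK $t(\pi-\arccos t)/(2\pi)$. For these kernels, Theorem 4.3(i) is therefore optimal among dimension-free guarantees: up to constants in case (a), and up to logarithms in case (b). For $p>1$, we leave open the logarithmic gap and the cost for smaller $M$.

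# APPENDIX

## A RELEVANT LITERATURE

**Kernel methods.** Rudi & Rosasco (2017) show that $\tilde{\mathcal O}(\sqrt N)$ random features preserve the rate $1/\sqrt N$ for the $\ell_2$ loss. Sending the local second-moment matrix and moment vector of these features, as in Alsulaimawi (2026), gives the second row of Table 1. Li et al. (2019) analyze averaging with random features, and Zhang et al. (2019) study quantized features.

**General losses.** Acharya et al. (2019, Theorem 1) learn bounded linear models with Lipschitz losses using $\tilde{\mathcal O}(N)$ bits per agent. Their agents speak in sequence and read earlier messages. Theorem 4.4(a) shows that forbidding this interaction costs a factor $\tilde\Omega(n)$. Salehkaleybar et al. (2021) study one-shot smooth, strongly convex optimization in fixed dimension, with parameter error $\tilde\Theta(n^{-1/2}(MB)^{-1/d}+N^{-1/2})$. They already use local pilots and gradient differences. Their messages describe the gradient on grids, which makes the cost exponential in the dimension.

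**Tools for the upper bound.** The correction in (2) is a control variate of the kind used by Johnson & Zhang (2013). Linearly corrected losses appear in Shamir et al. (2014) and Jordan et al. (2019), where the agents first agree on a common anchor. Our anchors are private and need no preliminary round. Lemma C.2 is a stability argument in the style of Bousquet & Elisseeff (2002); see Lei & Ying (2020) for stability under Hölder smoothness. Option II uses median-of-means selection as in Lecué & Lerasle (2020).

**Tools for the lower bound.** We use the Fisher information method of Barnes et al. (2020). The idea that a sender cannot tell which part of its data will matter appears in Arjevani & Shamir (2015) and Salehkaleybar et al. (2021). Dagan & Feldman (2020) separate interactive from non-interactive learning when each user holds one sample. Our construction makes i.i.d. labelled data resemble the correlation problem of Hadar et al. (2019), in which different parties hold the two halves of each sample.

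## B KERNEL APPROXIMATION: PROOF OF LEMMA 4.1

We may assume $S>0$. Let $\xi_f=(f/S,0)$, so that $\langle U_-(\xi_f),U_+(\xi_x)\rangle=\sin(c_0f(x)/S)$. For unit vectors, Grothendieck's identity states that $\mathbb E[\operatorname{sgn}\omega(U)\operatorname{sgn}\omega(U')]=\frac2\pi\arcsin\langle U,U'\rangle$. Since $\pi/4<c_0<\pi/2$, the function $F(\omega)=\frac{\pi S}{2c_0}\operatorname{sgn}\omega(U_-(\xi_f))$ satisfies
$$|F|\le2S,\qquad\mathbb E[F(\omega)\zeta(x,\omega)]=f(x).$$
Set $\theta_f=P^{-1/2}(F(\omega_j))_{j\le P}$. Then $\langle\theta_f,\phi(x)\rangle$ has mean $f(x)$ and variance at most $4S^2/P$.

For $e=\langle\theta,\phi\rangle-f$, Assumption 2 gives
$$\mathcal L(\theta)\le\mathcal L(f)+\mathbb E_\rho[\ell'(f(x),y)e(x)]+2\|e\|_{L_2(\rho)}^p.\tag{4}$$
At $\theta=\theta_f$ the middle term has mean zero. This proves (i).

For (ii), define
$$g(\omega)=\mathbb E_\rho[\ell'(f(x),y)\zeta(x,\omega)]\in[-1,1],\qquad\hat g=P^{-1/2}(g(\omega_j))_{j\le P}.$$
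Let $\sigma^2=\mathbb Eg^2$ and $\epsilon=\sqrt{2J/P}\le\sqrt2$. At $\theta_f$, the middle term of (4) is $T=\frac1P\sum_jF(\omega_j)g(\omega_j)-\mathbb E[Fg]$. By the three parts of Proposition F.1, with probability at least $1-3e^{-J}$,
$$T\le2S\sigma\epsilon+2S\epsilon^2,\qquad\|\hat g\|^2\ge\sigma^2-\sigma\epsilon,\qquad\|\langle\theta_f,\phi\rangle-f\|_{L_2(\rho)}\le4S\epsilon.$$
The second inequality implies $\sigma\le\|\hat g\|+\epsilon$, so $T\le2S\epsilon\|\hat g\|+4S\epsilon^2$.

Take $\theta=\theta_f-2S\epsilon\hat g/\|\hat g\|$, or $\theta=\theta_f$ if $\hat g=0$. Then $\|\theta\|\le5S$, the middle term of (4) is at most $4S\epsilon^2$, and $\|e\|_{L_2(\rho)}\le6S\epsilon$. This proves (ii). □

## C OPTIMIZATION OF THE SURROGATE: PROOF OF THEOREM 4.2

The features are fixed and the labels are rounded. In this section, $C$ does not depend on $A$. Let $\theta_*$ minimize $\mathcal R(\theta)=\mathcal L(\theta)+\frac\lambda2\|\theta\|^2$, and put
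$$\mathcal E(\theta)=\mathcal R(\theta)-\mathcal R(\theta_*),\qquad V=1+\|\theta_*\|^2,\qquad\nu=2-2/p\in[0,1].$$
Strong convexity gives $\mathcal E(\theta)\ge\frac\lambda2\|\theta-\theta_*\|^2$. We write $\ell'_\theta=\ell'(\langle\theta,\phi(x)\rangle,y)$.

We first show that two nearly optimal parameters have similar loss derivatives.

**Lemma C.1.** *For all $\theta,v$, with the convention $0^0=1$,*
$$\mathbb E_\rho(\ell'_\theta-\ell'_v)^2\le64\Big(\mathcal L(\theta)+\mathcal L(v)-2\mathcal L\big(\tfrac{\theta+v}2\big)\Big)^\nu.$$

*Proof.* The case $p=1$ follows from $|\ell'|\le1$. For $p>1$, fix $y$ and $t<t'$, and let $\Delta=\ell'(t')-\ell'(t)$. The midpoint gap is
$$G=\ell(t)+\ell(t')-2\ell\big(\tfrac{t+t'}2\big)=\int_0^{(t'-t)/2}[\ell'(t'-s)-\ell'(t+s)]\,ds.$$
The integrand is nonnegative. It is at least $\Delta/2$ for $s\le s_0=(\Delta/8)^{1/(p-1)}$, and Assumption 2 gives $s_0\le(t'-t)/4$. Hence $G\ge s_0\Delta/2$, which gives $\Delta^2\le8^{2/p}(2G)^\nu\le64G^\nu$. Now average over $\rho$ and use Jensen's inequality. □

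**Lemma C.2.** *Let $\xi_1,\dots,\xi_T$ be independent, with independent copies $\xi'_t$. Let each $h_t(\cdot,\xi)$ be convex with uniformly bounded subgradients $\nabla h_t$. For a fixed vector $g$, let $\hat\theta$ minimize*
$$\hat F(\theta)=\frac1T\sum_th_t(\theta,\xi_t)+\langle g,\theta\rangle+\frac\lambda2\|\theta\|^2,$$
*and let $F=\mathbb E\hat F$ be finite. For every fixed $\theta$,*
$$\mathbb EF(\hat\theta)-F(\theta)\le\frac2{\lambda T^2}\sum_t\mathbb E\|\nabla h_t(\hat\theta,\xi_t')\|^2.$$

*Proof.* Let $\hat\theta^t$ be the minimizer after replacing $\xi_t$ by $\xi_t'$. The variables $a_t=\|\nabla h_t(\hat\theta^t,\xi_t)\|$ and $a_t'=\|\nabla h_t(\hat\theta,\xi_t')\|$ have the same law. Adding the strong convexity inequalities of the two objectives gives
$$\lambda T\|\hat\theta^t-\hat\theta\|^2\le h_t(\hat\theta^t,\xi_t)-h_t(\hat\theta,\xi_t)+h_t(\hat\theta,\xi'_t)-h_t(\hat\theta^t,\xi'_t)\le(a_t+a_t')\|\hat\theta^t-\hat\theta\|.$$
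Therefore
$$\mathbb E[F(\hat\theta)-\hat F(\hat\theta)]=\frac1T\sum_t\mathbb E[h_t(\hat\theta^t,\xi_t)-h_t(\hat\theta,\xi_t)]\le\sum_t\frac{\mathbb E[a_t(a_t+a'_t)]}{\lambda T^2}\le\sum_t\frac{2\mathbb Ea_t^2}{\lambda T^2}.$$
Finally, $\mathbb E\hat F(\hat\theta)\le F(\theta)$. □

The next bound explains the choice of $q$. For a cell $m$, let $\Delta_m(\theta)=\mathbb E_\rho(\ell'_\theta-c_m(x,y))^2$.

**Lemma C.3.** *Every bounded random $\theta$, even one that depends on the pilots, satisfies*
$$\frac{\mathbb E\Delta_m(\theta)}q\le\frac{CA}{n_1}\Big(V+\frac{\mathbb E\mathcal E(\theta)}\lambda\Big).$$

*Proof.* If $n_0\le2$, then $q=n_1=1$ and $\Delta_m\le1$. Otherwise let $\mathcal R_\mu=\mathcal L+\frac\mu2\|\cdot\|^2$. Lemma C.2 gives
$$\mathbb E\mathcal R_\mu(v_m)-\min\mathcal R_\mu\le2/(\mu n_1)\le2\mu.$$
Since $\mu\ge\lambda$, we also have
$$\mathcal R_\mu(\theta)-\min\mathcal R_\mu\le\mathcal E(\theta)+\tfrac\mu2\|\theta\|^2\le\mu\|\theta_*\|^2+3\mu\mathcal E(\theta)/\lambda.$$
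The midpoint gap of $\mathcal L$ at $(\theta,v_m)$ is at most that of $\mathcal R_\mu$, which is at most the sum of these two suboptimalities. Its expectation is thus at most $3\mu X$, where $X=V+\mathbb E\mathcal E(\theta)/\lambda\ge1$.

Lemma C.1, Jensen's inequality and the rounding in Step 4 give
$$\mathbb E\Delta_m(\theta)\le128(3\mu X)^\nu+q^{-2}.$$
To finish, use $X^\nu\le X$, $\mu^\nu\le An_1^{1/p-1}\le Aq/n_1$ and $q^{-2}\le1/n_1$. □

**Bound for one group.** Let $h_m(\theta,x,y)=\ell(\langle\theta,\phi(x)\rangle,y)-c_m(x,y)\langle\theta,\phi(x)\rangle$. Then (2) has the form in Lemma C.2, with $T=M'q$ and
$$g=\frac1{M'n_1}\sum_m\sum_{i\in I_{2,m}}c_m(x_i,y_i)\phi(x_i),$$
where $g=0$ if $n_0\le2$. Given the samples in the sets $I_1$ and $I_2$, the mean of (2) is $\mathcal R(\theta)+\langle e,\theta\rangle$, where $e=g-\mathbb E[g\mid\text{pilots}]$. By independence, $\mathbb E\|e\|^2\le1/(M'n_1)=\lambda^2/A^2$.

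Apply Lemma C.2 conditionally, and then Lemma C.3. The minimizer $\hat\theta$ of (2) satisfies
$$\mathbb E\mathcal E(\hat\theta)\le\mathbb E\langle e,\theta_*-\hat\theta\rangle+\frac CA\big(\lambda V+\mathbb E\mathcal E(\hat\theta)\big).$$
Moreover, $\langle e,\theta_*-\hat\theta\rangle\le\|e\|^2/\lambda+\mathcal E(\hat\theta)/2$. All terms are finite because $\|\hat\theta\|\le3/\lambda$. For large $A$, rearranging gives
$$\mathbb E\mathcal E(\hat\theta)\le C\lambda V/A.\tag{5}$$

**Bound for the selection step.** Fix $\theta,\theta'$ and let $Y=\mathcal E(\theta)+\mathcal E(\theta')$. Given the pilots, $\hat{\mathcal R}(\theta)-\hat{\mathcal R}(\theta')$ has mean $\mathcal E(\theta)-\mathcal E(\theta')$. By convexity,
$$|h_m(\theta)-h_m(\theta')|\le\max\{|\ell'_\theta-c_m|,|\ell'_{\theta'}-c_m|\}\,\|\theta-\theta'\|.$$
Using Lemma C.3 and $\|\theta-\theta'\|^2\le4Y/\lambda$, the variance of the difference is at most
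$$\|\theta-\theta'\|^2\Big[\frac1{M'n_1}+\sum_m\frac{\mathbb E[\Delta_m(\theta)+\Delta_m(\theta')]}{M'^2q}\Big]\le\frac CA\,Y(Y+\lambda V).$$
For large $A$, twice the standard deviation is at most $Y/2+\epsilon$, where $\epsilon=C\lambda V/A$.

The validation groups are independent of the candidates. Write $\mathcal E_i=\mathcal E(\hat\theta_i)$. Chebyshev's inequality, Hoeffding's inequality and a union bound show that, with probability at least $1-J^2e^{-J/8}$,
$$|d(i,i')-(\mathcal E_i-\mathcal E_{i'})|\le\tfrac12(\mathcal E_i+\mathcal E_{i'})+\epsilon\quad\text{for all }i,i'.$$
By (5) and Markov's inequality, with probability at least $1-2^{-J}$ some $i_*$ has $\mathcal E_{i_*}\le C\lambda V/A$. On both events, the selected index $i$ satisfies
$$\tfrac12\mathcal E_i-\tfrac32\mathcal E_{i_*}-\epsilon\le d(i,i_*)\le\max_{i'}d(i_*,i')\le\tfrac32\mathcal E_{i_*}+\epsilon.$$
Hence $\mathcal E_i\le C\lambda V/A$.

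**Combining the bounds.** Fix $A$ large enough that this bound and (5) are at most $\lambda V/4$. For every $\theta$,
$$\mathcal R(\theta_*)+\tfrac\lambda4\|\theta_*\|^2\le\mathcal R(\theta)-\tfrac\lambda2\|\theta-\theta_*\|^2+\tfrac\lambda4\|\theta_*\|^2\le\mathcal L(\theta)+\lambda\|\theta\|^2.$$
Since $\mathcal L(\hat\theta)\le\mathcal R(\theta_*)+\mathcal E(\hat\theta)$, the theorem follows. □

## D GENERALIZATION PERFORMANCE: PROOFS OF THEOREM 4.3 AND COROLLARY 1

*Proof of Theorem 4.3.* Rounding the labels changes the risk of any predictor by at most $1/P$. This is within the claimed error, so we work with the rounded distribution. Note that $n_1\ge n_0/5$.

In Option I, $\lambda\le A\sqrt{5/N}$ and $P^{-p/2}\le N^{-1/2}$. Lemma 4.1(i) and Theorem 4.2 give the risk bound. By (1), the message has at most $C(nN)^{1/p}=C(N^2/M)^{1/p}$ bits.

In Option II, $J\le C\log(2/\delta)$. If $N<2J$, the bound $\mathcal L(0)-\mathcal L(f)\le\|f\|_{\mathcal H}$ suffices. Otherwise $n\ge m_0$, and
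$$M'n_0\ge\frac{Mm_0}{4J}\cdot\frac n{2m_0}=\frac N{8J}.$$
Thus $\lambda\le A\sqrt{40J/N}$ and $(J/P)^{p/2}\le\sqrt{J/N}$. Lemma 4.1(ii) and Theorem 4.2 give the risk bound, with total failure probability at most $\delta$. Since $m_0\le2J$, the number of bits is at most
$$Cm_0(n/m_0)^{1/p}J(N/J)^{1/p}\le CJ^{2-2/p}(N^2/M)^{1/p}.\qquad\square$$

*Proof of Corollary 1.* Divide the labels by $2R$ and the kernel by $\kappa^2$. The comparator $f_{\mathcal H}/(2R)$ then has norm $\kappa\|f_{\mathcal H}\|_{\mathcal H}/(2R)$. Apply Theorem 4.3(ii) with $p=2$ to the Huber loss $\tilde\ell$ of threshold $1$, and clip the predictions to $[-\frac12,\frac12]$. For $|y|\le\frac12$,
$$\tfrac12(\operatorname{clip}(t)-y)^2\le\tilde\ell(t,y)\le\tfrac12(t-y)^2.$$
Use the left inequality for the output and the right one for the comparator, and undo the scaling. □

## E COMMUNICATION LOWER BOUND: PROOF OF THEOREM 4.4

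The hard distributions have two unknowns. Predicting well requires a vector $u$, and the feature of sample $i$ is a noisy copy of $h_iu$, up to scale, for a sign $h_i$. An agent that knew the signs could send one signed sum. However, the labels reveal the signs only in combination with a second unknown $\sigma$, which one agent has too little data to learn.

### E.1 The hard distributions

If $p=1$, let $\Lambda$ be a large constant depending on $C_1$, and set $r=1$ and $\varepsilon=\Lambda^{-3}$. If $p>1$, set $\Lambda=\lceil\log N\rceil$, $r=2\Lambda$ and $\varepsilon=1/N$. In both cases we may assume that $\Lambda$ exceeds any given constant. Define
$$K=\lceil\Lambda^6n^{1/p}\rceil,\qquad\gamma=\frac1{4r\sqrt K},\qquad\gamma'=\frac\gamma{8r},\qquad\beta=\frac{\gamma'^{\,p-1}}{128(r+1)},$$
$$w=\Big(\frac{128^2(r+1)^2\Lambda^7}{\sqrt N}\Big)^{1/p},\quad s=\frac{(w/\gamma')^{p-1}}{\Lambda^3},\quad\alpha=\frac{\beta sw^{2-p}}8,\quad D=\Big\lfloor\frac1{4\alpha^2}\Big\rfloor,\quad\tau=\frac s{\sqrt D}.$$
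Section E.5 verifies that, for any prescribed absolute constant $c_*\in(0,1)$, suitable choices of the constants give
$$w\le\frac{\gamma'}2,\qquad K+D+1\le N,\qquad\Xi:=\frac{\Lambda^2}{\beta^2}\Big(\frac1M+\frac1D+\frac B{nD}+s^2+\varepsilon\Big)\le\frac{c_*}{r^3}.\tag{6}$$
The definitions and (6) imply
$$\beta^2s^2w^{2-p}=\frac\Lambda{\sqrt N},\qquad N\tau^2\le8N\alpha^2s^2\le\frac{\Lambda^2}{\beta^2},\qquad s^2\le\beta^2\le K^{1-p}.\tag{7}$$

Draw $\sigma$ uniformly from $\{\pm1\}^K$ and, independently, $u\sim\mathcal N(0,I_D)$. To generate a sample, draw $a\in[K]^r$ and $h\in\{\pm1\}$ uniformly and independently. Let $z=\tau hu+g$ with independent $g\sim\mathcal N(0,I_D)$. Put
$$i(a)=\#\{j:\sigma_{a_j}=-1\},\qquad t_a=\gamma\,i(a),\qquad\chi(a)=(-1)^{i(a)}=\prod_j\sigma_{a_j}.$$
The first $K+D$ coordinates of $x$ are
$$\frac1{\sqrt2}\Big(\frac1r\sum_je_{a_j},\ \frac{\operatorname{sgn}z}{\sqrt D}\Big),$$
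where the $e_j$ are the standard basis vectors of $\mathbb R^K$. One more nonnegative coordinate makes $\|x\|=1$, and the others are zero.

For the label, independently draw a uniform $j\in\{0,\dots,r\}$ and one of three types.

- **Signal** (probability $1/16$). If $h\chi(a)(-1)^j=1$, set $y=j\gamma+\gamma'$. Otherwise choose $y$ uniformly from $\{j\gamma-\gamma',\,j\gamma+3\gamma'\}$.
- **Curvature** (probability $3/16$). Choose $y$ uniformly from $[j\gamma-w,\,j\gamma+w]$.
- **Far** (probability $3/4$). Choose $y\in\{-2,2\}$ so that, given $(\sigma,a,h)$, the overall probabilities of $-2$ and $2$ are $\frac12-G(t_a)$ and $\frac14+G(t_a)$.

Here $G(t)=\mathbb E[\varphi(t-y)\mathbb 1\{\text{type is not far}\}\mid\sigma,a]$. This function does not depend on $(\sigma,a)$, because $h$ is uniform. It satisfies
$$0\le G(t_a)\le\tfrac14(r\gamma+\gamma')^{p-1}\le\tfrac14K^{(1-p)/2}.\tag{8}$$

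It suffices to bound the excess risk averaged over $(\sigma,u)$. We may therefore fix all randomness of the protocol.

### E.2 The conditional risk

Write $\mathbb E[\ell^{(p)}(t,y)\mid\sigma,a,h]=\Phi(t)+h\Psi(t)$, where $\Phi$ and $\Psi$ depend on $i(a)$. Let $I=[t_a-w/2,\,t_a+w/2]$ and $\kappa_0=3w^{p-2}/(64(r+1))$.

**Lemma E.1.** *We have $\Phi'(t_a)=0$. On $I$, we have $\Phi''\ge\kappa_0$ and $\beta\le-\Psi'\le3\beta$. For every real $\Delta$ and $h=\pm1$,*
$$(\Phi+h\Psi)(t_a+\Delta)\le(\Phi+h\Psi)(t_a)+h\Psi'(t_a)\Delta+w^{p-2}\Delta^2.\tag{9}$$

*Proof.* On $I$ we have $\Phi'(t)=G(t)-G(t_a)$, which vanishes at $t_a$. Every label component contributes a nondecreasing function to $G$. The curvature component with $j=i(a)$ has mass $3/(16(r+1))$, and its derivative per unit mass is $\varphi(t-t_a+w)/(2w)\ge w^{p-2}/4$. This proves the bound on $\Phi''$.

Only signal labels contribute to $\Psi$. With $\psi(t)=\varphi(t+\gamma')-2\varphi(t-\gamma')+\varphi(t-3\gamma')$,
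$$-\Psi'(t)=\frac1{64(r+1)}\sum_{j=0}^r(-1)^{i(a)+j}\psi(t-j\gamma).$$
Let $t\in I$. The term $j=i(a)$ lies in $[\frac34,\frac54]\gamma'^{\,p-1}$, and the terms $j>i(a)$ vanish. Each remaining term is a second difference of $t^{p-1}$ with step $2\gamma'$ inside $[\gamma/2,1]$. Its absolute value is at most
$$4\gamma'^2(p-1)(2-p)(\gamma/2)^{p-3}\le\gamma'^{\,p-1}/(4r).$$
The sum therefore lies in $[\frac12,\frac32]\gamma'^{\,p-1}$, which proves the bound on $\Psi'$.

Finally, $(\Phi+h\Psi)'$ is $w^{p-2}$-Lipschitz on $I$. Indeed, signal atoms are at distance at least $w$ from $I$, curvature components have slope at most $(2w)^{p-2}$, and far labels contribute constants. For $|\Delta|\ge w/2$, Hölder continuity bounds the change of the derivative by $|\Delta|^{p-1}\le2w^{p-2}|\Delta|$. Integration gives (9). □

Let $\mathcal L_0=\mathbb E\,\ell^{(p)}(t_a,y)$, averaged also over $(\sigma,u)$.

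**Lemma E.2.** *There is $v=v(\sigma,u)$ with $\|v\|\le1$ and $\mathbb E\mathcal L(\langle v,\cdot\rangle)\le\mathcal L_0-\Lambda/(32\sqrt N)$.*

*Proof.* Take $v=\sqrt2\,\big(r\gamma(\mathbb 1\{\sigma_j=-1\})_{j\le K},\ \alpha\operatorname{sgn}u,\ 0\big)$. Then $\|v\|^2\le2(\frac1{16}+\frac14)\le1$. Moreover, $\langle v,x\rangle=t_a+\alpha X$ with $X=\langle\operatorname{sgn}u,\operatorname{sgn}z\rangle/\sqrt D$.

The variable $\sqrt D\,hX$ is independent of $(\sigma,a)$. It is a sum of $D$ independent signs, each with mean $\frac2\pi\arctan\tau\in[\tau/2,\tau]$. Hence $\mathbb E[hX]\ge s/2$ and $\mathbb EX^2\le2$. By (9) and (7), the average risk lies below $\mathcal L_0$ by at least
$$\alpha\beta s/2-2w^{p-2}\alpha^2=\Lambda/(32\sqrt N).\qquad\square$$

### E.3 Information in the messages

Fix $u\ne0$ and consider one agent. Let $\mathbf h=(h_1,\dots,h_n)$ be its signs. Define
$$\zeta_i=\langle z_i,u\rangle/\|u\|,\qquad O_i=(a_i,\text{type}_i,y_i,\zeta_i),\qquad O=(O_i)_{i\le n}.$$
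Let $\hat{\mathbf h}=\mathbb E[\mathbf h\mid O]$, and let $\Gamma$ be the off-diagonal part of $\operatorname{Cov}(\mathbf h\mid O)$. Here $u$ is fixed and $\sigma$ remains random.

**Lemma E.3.** *If $\|u\|^2\le4D$, then $\mathbb E[\|\hat{\mathbf h}\|^2+\|\Gamma\|_F^2]\le Cn(s^2+\varepsilon)$.*

*Proof.* Let $b=\tau\|u\|\le2s$, so that $\zeta_i$ is $bh_i$ plus standard Gaussian noise.

**The posterior of $\sigma$.** Given $\sigma$, the $O_i$ are i.i.d. Define a reference law for $O_i$ by replacing $G(t_a)$ with $0$ and making $\zeta_i$ an independent standard Gaussian. This law does not depend on $\sigma$. For one sample, the second moment of the likelihood ratio under the reference law is at most
$$\big(1+6\max_aG(t_a)^2\big)e^{b^2}\le\exp(5K^{1-p}),$$
by (7) and (8). For any subcollection $O'$ of the samples, it is therefore at most $\exp(5K/\Lambda^6)$.

Draw $\sigma'$ from the posterior given $O'$, conditionally independently of $\sigma$, and set $R=\langle\sigma,\sigma'\rangle/K$. If $O'$ instead has the reference law and $\sigma'$ is drawn by the same rule, then $\sigma$ is independent of $\sigma'$. The Cauchy–Schwarz and Hoeffding inequalities give
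$$\mathbb P(|R|>t)\le\big(2e^{5K/\Lambda^6-Kt^2/2}\big)^{1/2}\le\sqrt2\,e^{-Kt^2/8}\qquad(t\ge5\Lambda^{-3}).$$
Integrate this bound if $p=1$, and use $t=1/e$ if $p>1$. We obtain $\mathbb E|R|^r\le\varepsilon_0$, where $\varepsilon_0=C\Lambda^{-3}$ for $p=1$ and $\varepsilon_0=3N^{-2}$ for $p>1$.

Write $\chi_i=\chi(a_i)$. If $O'$ omits sample $i$, then $a_i$ is uniform and independent of $(\sigma,\sigma',O')$. This gives the first identity below. The second follows in the same way when $O'$ omits two samples $i\ne i'$:
$$\mathbb E\big(\mathbb E[\chi_i\mid O',a_i]\big)^2=\mathbb ER^r\le\varepsilon_0,\qquad\mathbb E\big(\mathbb E[\chi_i\chi_{i'}\mid O',a_i,a_{i'}]\big)^2=\mathbb ER^{2r}\le\varepsilon_0.\tag{10}$$
Conditioning on the types of the omitted samples does not affect (10).

**The means.** If sample $i$ is not a signal sample, then $(h_i,\zeta_i)$ is independent of the remaining observations and signs. Thus $\mathbb E\hat h_i^2\le b^2$ by Proposition F.2, and row $i$ of $\Gamma$ vanishes.

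For a signal sample, $y_i$ determines $\eta_i=h_i\chi_i$, because the signal atoms are distinct. The label $y_i$ is independent of $\sigma$, of $a_i$ and of the other samples. The remaining observation is $\eta_i\zeta_i$, which equals $b\chi_i$ plus independent standard Gaussian noise.

Before this observation, the expected KL divergence of the posterior of $\chi_i$ from the uniform law is at most $\varepsilon_0$, by (10). The observation adds at most $b^2/2$. Pinsker's inequality gives $\mathbb E\hat h_i^2\le2\varepsilon_0+b^2$. Summing over $i$ bounds $\mathbb E\|\hat{\mathbf h}\|^2$ as claimed.

**The covariances.** Suppose $p=1$, so that $r=1$. Given the $a_i$, samples with different $a_i$ belong to independent blocks, and they remain independent given $O$. Thus $\Gamma_{ii'}=0$ unless $a_i=a_{i'}$, and $\mathbb E\|\Gamma\|_F^2\le n^2/K\le n\varepsilon$.

Suppose $p>1$, and consider two signal samples. Condition on all of $O$ except $\zeta_i$ and $\zeta_{i'}$. By (10), the law of $(\chi_i,\chi_{i'})$ has expected chi-square divergence at most $3\varepsilon_0$ from the uniform law. Their conditional mutual information is therefore at most $3\varepsilon_0$.

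Observing the two signs through independent channels cannot increase this quantity. Indeed, if $Y,Y'$ are the outputs for inputs $X,X'$, then
$$I(X;X'\mid Y,Y')\le I(X,Y;X',Y')=I(X;X').$$
Pinsker's inequality gives $\mathbb E\Gamma_{ii'}^2\le6\varepsilon_0$. Hence $\mathbb E\|\Gamma\|_F^2\le18n^2/N^2\le18n\varepsilon$. □

Let $\mathcal S$ consist of $\sigma$ and the variables $(a,\text{type},y,h)$ of all $N$ samples. It is independent of $u$. Let $\mathcal T$ consist of $\mathcal S$, all messages, and the vectors $z_i$ of the designated agent. That agent's output is a function of $\mathcal T$.

**Lemma E.4.** $\mathbb E\|\mathbb E[u\mid\mathcal T]\|^2\le CD\,\Xi$.

*Proof.* We bound the trace of the Fisher information of $\mathcal T$ about $u$. Given $(\mathcal S,u)$ the agents are independent, so their contributions add. Each contribution is at most $n\tau^2D$, the value for uncompressed data. We use this bound for the designated agent. We also use it for all agents when $\|u\|^2>4D$, which has probability at most $1/D$ by Chebyshev's inequality.

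Fix $u$ with $0<\|u\|^2\le4D$, and consider another agent with message $W$. Let $Z\in\mathbb R^{n\times D}$ have rows $z_i-\tau h_iu$. The score of $W$ given $\mathcal S$ is $\tau\,\mathbb E[Z^\top\mathbf h\mid W,\mathcal S]$. Its component along $u$ has second moment at most $\tau^2n$.

Let $Z_\perp$ be $Z$ with its rows projected onto $u^\perp$. This Gaussian matrix is independent of $(\mathcal S,O)$, and $W$ is a function of $(O,Z_\perp)$. Consequently,
$$\bar Z:=\mathbb E[Z_\perp\mid W,\mathcal S,O]=\mathbb E[Z_\perp\mid W,O],$$
and $\bar Z$ is independent of $\mathbf h$ given $O$. Put $Q=\mathbb E[\bar Z\bar Z^\top\mid O]$. By Jensen's inequality, the second moment of the orthogonal component of the score is at most
$$\tau^2\,\mathbb E\|\bar Z^\top\mathbf h\|^2=\tau^2\,\mathbb E\operatorname{tr}\big(Q\,\mathbb E[\mathbf h\mathbf h^\top\mid O]\big).$$

Jensen's inequality also gives $0\preceq Q\preceq DI_n$, and Proposition F.3 gives $\operatorname{tr}Q\le2B$. The matrix $\mathbb E[\mathbf h\mathbf h^\top\mid O]$ is the sum of $\hat{\mathbf h}\hat{\mathbf h}^\top$, $\Gamma$, and a diagonal matrix with entries in $[0,1]$. Since $\|Q\|_F^2\le2BD$, the trace above is at most
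$$D\|\hat{\mathbf h}\|^2+\sqrt{2BD}\,\|\Gamma\|_F+2B\le3B+D\big(\|\hat{\mathbf h}\|^2+\|\Gamma\|_F^2\big).$$

By Lemma E.3 and (7), the total Fisher trace, averaged over $u$, is at most
$$CN\tau^2D\Big(\frac1M+\frac1D+\frac B{nD}+s^2+\varepsilon\Big)\le CD\,\Xi.$$
Message probabilities are Gaussian integrals, hence smooth in $u$, and Proposition F.4 completes the proof. □

### E.4 From information to risk

For a fresh sample, let $\bar h=\mathbb E[h\mid\mathcal T,z]$.

**Lemma E.5.** *We have $\mathbb E\bar h^2\le Cs^2\Xi^{1/3}$ and $\mathbb P(|\bar h|>\Lambda^3s)\le1/N$.*

*Proof.* We have $\bar h=\mathbb E[\tanh(\tau\langle u,z\rangle)\mid\mathcal T,z]$. Gaussian moment bounds give, for integers $j\ge2$,
$$\|\bar h\|_{L_j}\le\big\|\tau^2h\|u\|^2+\tau\langle u,g\rangle\big\|_{L_j}\le3js.\tag{11}$$
For $p>1$, Markov's inequality with $j=\Lambda$ gives the tail bound $(3/\Lambda^2)^\Lambda\le1/N$. For $p=1$ the event is empty, since $\Lambda^3s=1$.

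Given $(u,h)$, the density of $z$ relative to $\mathcal N(0,I_D)$ is $\exp(h\tau\langle u,z\rangle-\tau^2\|u\|^2/2)$. With $g'$ an independent standard Gaussian vector, Bayes' rule gives
$$\mathbb E|\bar h|=\mathbb E\Big|\mathbb E\big[e^{-\tau^2\|u\|^2/2}\sinh(\tau\langle u,g'\rangle)\,\big|\,\mathcal T,g'\big]\Big|.$$
For a standard Gaussian $\xi$ and $b\ge0$, we have $\mathbb E|e^{-b^2/2}\sinh(b\xi)-b\xi|\le2b^3$. If $b\le1$, this holds because the second moment is $\sinh(b^2)-b^2\le b^6$. If $b>1$, the bound $1+b$ suffices. By Lemma E.4 and $s^2\le\Xi\le1$,
$$\mathbb E|\bar h|\le\tau\,\mathbb E\|\mathbb E[u\mid\mathcal T]\|+2\tau^3\mathbb E\|u\|^3\le Cs\sqrt\Xi.$$
Now apply $\mathbb E\bar h^2\le(\mathbb E|\bar h|)^{2/3}(\mathbb E\bar h^4)^{1/3}$ and (11). □

Given $(\mathcal T,a,z)$, the risk of predicting $t$ is the convex function $\Phi(t)+\bar h\Psi(t)$.

If $|\bar h|\le\Lambda^3s$, then $3\beta|\bar h|\le\kappa_0w/2$. By Lemma E.1, the function then has a minimizer in $I$, and its minimum lies below its value at $t_a$ by at most
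$$\frac{(3\beta\bar h)^2}{2\kappa_0}=96(r+1)\beta^2w^{2-p}\bar h^2.$$
Otherwise the improvement over $t_a$ is at most $2$, because the function is $\frac12$-Lipschitz and has a minimizer in $[-2,3]$.

Lemmas E.2 and E.5, together with (7), now give
$$\mathbb E\big[\mathcal L(\hat f)-\mathcal L(\langle v,\cdot\rangle)\big]\ge\frac\Lambda{\sqrt N}\Big(\frac1{32}-Cr\,\Xi^{1/3}\Big)-\frac2N.$$
Choose $c_*$ in (6) so that the bracket is at least $1/64$. For $\Lambda\ge64(C_1+2)$, the right side is at least $C_1/\sqrt N$. Some pair $(\sigma,u)$ attains at least this average, which proves the theorem subject to (6).

### E.5 Choosing parameters

**The case $p=1$.** Here $\beta=1/256$, $s=\Lambda^{-3}$ and $\alpha=32\Lambda^4/\sqrt N$. Take $C_2=\Lambda^{21}$. Then $D\ge N/(C\Lambda^8)$, and condition (a) gives
$$w/\gamma'\le C\Lambda^{10}/\sqrt M\le C/\sqrt\Lambda,\qquad\Xi\le C/\Lambda.$$
A large constant $\Lambda$ gives the first and third conditions of (6).

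**The case $p>1$.** Write $\approx$ for equality up to a factor $\Lambda^{\mathcal O(1)}$, with an absolute exponent. The definitions give
$$\beta^2\approx n^{-(1-1/p)},\qquad s^2\approx M^{-(1-1/p)},\qquad D\approx N^{1/p},\qquad w/\gamma'\approx M^{-1/(2p)}.$$
Since $p\le2$, each of $1/M$, $1/D$, $s^2$ and $1/N$ is at most $\Lambda^{\mathcal O(1)}M^{-(1-1/p)}$. Therefore
$$\Xi\le\Lambda^{\mathcal O(1)}\Big[\Big(\frac nM\Big)^{1-1/p}+\frac B{(nN)^{1/p}}\Big].$$
Under (b), we have $n/M\le\log^{-2C_2}N$ and $B/(nN)^{1/p}\le\log^{-C_2}N$. A large $C_2=C_2(p,C_1)$ gives the first and third conditions of (6).

In both cases, $\alpha=\Lambda/(8\beta s\sqrt N)\ge1/\sqrt N$, so $D\le N/4$. Also $K\le2\Lambda^6n\le N/2$. This gives the second condition of (6) and completes the proof. □

## F STANDARD INEQUALITIES

Propositions F.1 and F.2 are classical. See Boucheron et al. (2013) for the concentration bounds and Pinsker's inequality.

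**Proposition F.1.** *Let $X_1,\dots,X_P$ be i.i.d., with average $\bar X$ when they are real. Each of the following holds with probability at least $1-e^{-J}$.*

1. *If $\mathbb EX_1=0$ and $|X_1|\le T$, then $\bar X\le\sqrt{2J\,\mathbb EX_1^2/P}+2TJ/(3P)$.*
2. *If $X_1\ge0$, then $\bar X\ge\mathbb EX_1-\sqrt{2J\,\mathbb EX_1^2/P}$.*
3. *If changing one argument changes $F(X_1,\dots,X_P)$ by at most $c$, then $F\le\mathbb EF+c\sqrt{PJ/2}$.*

**Proposition F.2.** *The total variation, KL and chi-square divergences satisfy $2\,\mathrm{TV}^2\le\mathrm{KL}\le\chi^2$. If $X\in\{\pm1\}$ and $\xi$ is an independent standard Gaussian, then $I(X;bX+\xi)\le b^2/2$.*

**Proposition F.3.** *If $Z$ is a standard Gaussian vector and $W$ takes at most $2^B$ values, then $\mathbb E\|\mathbb E[Z\mid W]\|^2\le2B\log2$.*

*Proof.* Let $E$ be an event of positive probability, and let $m=\mathbb E[Z\mid E]$. Jensen's inequality gives $e^{\|m\|^2}\le\mathbb E[e^{\langle m,Z\rangle}\mid E]\le e^{\|m\|^2/2}/\mathbb P(E)$. Averaging over the values of $W$ bounds the expectation by twice the entropy of $W$. □

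**Proposition F.4** (van Trees inequality; Gill & Levit, 1995). *Let $u\sim\mathcal N(0,I_D)$. Let $\mathcal T$ have a likelihood that is smooth in $u$, with Fisher information matrix $\mathcal I(u)$ and $\bar{\mathcal I}=\mathbb E\operatorname{tr}\mathcal I(u)<\infty$. Then*
$$\mathbb E\|u-\mathbb E[u\mid\mathcal T]\|^2\ge\frac{D^2}{D+\bar{\mathcal I}},$$
*and consequently $\mathbb E\|\mathbb E[u\mid\mathcal T]\|^2\le\bar{\mathcal I}$.*
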